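# How much can $k$-monotony improve the estimation of a discrete probability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical estimator of a $k$-monotone probability on $\mathbb N$ has maximal squared $\ell_2$ risk $1/n$. We determine how far below $1/n$ the maximal risk of any estimator can go. Writing the minimax risk as $(1-\Gamma_n^k)/n$, we find the order of $\Gamma_n^k$ for large $n$, uniformly in $2\le k\le\infty$. For fixed $k\ge2$ we show that $\Gamma_n^k\sim\gamma_kn^{-1/(2k+2)}$, where $\gamma_k$ is the value of a variational problem. For completely monotone probabilities we show that $\Gamma_n^\infty\sim\pi\log\log n/\log n$. For fixed $k\ge 2$, the constrained least-squares estimators only reach the smaller order $(\log n/n)^{1/(2k+1)}$.

## 1 Introduction

Jankowski and Wellner [13] showed that the Grenander estimator of a decreasing probability on $\mathbb N$ is never further from the truth than the empirical estimator $\tilde p$. Durot et al. [6] obtained this property in $\ell_2$ under convexity. Giguelay [9] extended it to $k$-monotony, $k\ge2$, for two estimators: the projection $\hat p$ of $\tilde p$ on the $k$-monotone probabilities, and its projection $\hat p^*$ on the summable $k$-monotone sequences. If $T$ is either of them, then for every sample
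$$\|T-f\|_2\le\|\tilde p-f\|_2\quad\text{for all $k$-monotone probabilities }f,\tag{1}$$
and $T$ converges at rate $\sqrt n$ ([9], Theorems 3 and 5, and Section 5). Least squares under complete monotony was studied in [1].

These results do not say how large an improvement can be guaranteed. The simulations of [9] show that it can be large and can fade slowly. In one example with $k=3$, the ratio of the risks of $\hat p$ and $\tilde p$ is $0.45$ for $n=10^4$ and $0.80$ for $n=10^5$.

In this article we find the largest improvement in maximal risk available to any estimator. We give its order for all $k\ge2$ simultaneously, and its exact asymptotics for fixed $k$ and for $k=\infty$. We also show that, for fixed $k$, no estimator satisfying (1) attains this order.

Without a shape constraint, the minimax risk on $s$ points is $(1-1/s)/(\sqrt n+1)^2$ (Trybuła [19]). Braess and Dette [3] studied constrained multinomial models to first order. The link between second-order minimax risk and a principal Dirichlet eigenvalue is due to Levit [17] and Bickel [2]. It was developed for Poisson vectors by Johnstone and MacGibbon [14] and for order constraints by Korányi and MacGibbon [15].

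We use that idea for fixed $k$. In those works, however, the dimension is fixed. Here the number of relevant cells grows with $n$ and is itself determined by the minimax problem, and the risk must be controlled on infinite supports. For $k=\infty$ the constant comes instead from approximation by geometric sequences.

Section 2 fixes the notation and Section 3 states the minimax results. Section 4 describes two explicit estimators, and Section 5 treats least squares. All proofs are in Section 6.

## 2 $k$-monotone probabilities

### Definitions

We write $\|\cdot\|$ for the $\ell_2$ norm, $|\cdot|$ for Euclidean norms in finite dimension, $\delta_i$ for the Dirac sequence at $i$, and $p[x,y)=\sum_{x\le i<y}p(i)$. For an integer $k\ge2$, let
$$Dp(j)=\sum_{l=0}^k(-1)^l\binom kl p(j+l).$$
A sequence is $k$-monotone if $Dp\ge0$. The sets $\mathcal P^k$ of $k$-monotone probabilities decrease with $k$. Their intersection $\mathcal P^\infty$ is the set of completely monotone probabilities.

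We observe $n$ independent variables with law $p$. The *gain* of an $\ell_2$-valued estimator $T$ and the *minimax gain* are
$$\Gamma_n(T,p)=1-n\,\mathbb E_p\|T-p\|^2,\qquad \Gamma_n^k=\sup_T\inf_{p\in\mathcal P^k}\Gamma_n(T,p).$$
Thus the minimax risk is $(1-\Gamma_n^k)/n$, and $\Gamma_n^k$ is nondecreasing in $k$. The empirical estimator has gain $\|p\|^2$, whose infimum is $0$. Requiring $T\in\mathcal P^k$ does not change $\Gamma_n^k$: one can project $T$ on the closure of $\mathcal P^k$ and then move it by an arbitrarily small amount.

### Mixture representations

Let
$$\bar Q_j^k(i)=\binom{j-i+k-1}{k-1}\mathbb 1_{i\le j},\qquad m_j^k=\binom{j+k}k,\qquad Q_j^k=\bar Q^k_j/m_j^k .$$
By Lefèvre and Loisel [16], every $p\in\mathcal P^k$ satisfies
$$p=\sum_jDp(j)\,\bar Q_j^k,\qquad\sum_jDp(j)\,m_j^k=1.\tag{2}$$
In particular $p$ is nonincreasing, and
$$Dp(i)\le p(i)\le\frac1{i+1},\qquad\sum_{j\ge N}Dp(j)\le (k/N)^k.\tag{3}$$
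The probability $Q_j^k$ has mean $j/(k+1)$. For integers $0\le x\le j$,
$$Q_j^k(0)=\frac k{j+k},\qquad Q_j^k[x,\infty)=\prod_{r=1}^k\Big(1-\frac x{j+r}\Big).\tag{4}$$
By Hausdorff's moment theorem, $\mathcal P^\infty$ is the set of mixtures of the geometric laws $G_t(j)=(1-t)t^j$, $0\le t<1$.

## 3 The minimax gain

### 3.1 Its order for every $k$

For $2\le k\le\infty$ put
$$L=n^{1/(2k+2)},\qquad d=\min(k,\log n)\,L,\qquad\kappa=\min(k,\log d),$$
with $L=1$ if $k=\infty$.

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $2\le k\le\infty$,*
$$c\,\kappa/d\le\Gamma_n^k\le C\,\kappa/d.$$

There are therefore three regimes.

| Degree of monotony | Order of $\Gamma_n^k$ |
|---|---|
| $2\le k\le\sqrt{\log n}$ | $n^{-1/(2k+2)}$ |
| $\sqrt{\log n}\le k\le\log n$ | $n^{-1/(2k+2)}\big(k^{-2}\log n+k^{-1}\log k\big)$ |
| $\log n\le k\le\infty$ | $\log\log n/\log n$ |

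### 3.2 The case of a fixed $k$

Let $D_m$ be the $m\times(m+k)$ matrix of $D$ acting on $m+k$ consecutive cells. For a smooth function $\psi$ on $\mathbb R^m$, let $\mathcal E_m(\psi)=4\int|D_m^{\top}\nabla\psi|^2$. Define
$$\iota_k=\inf\Big\{\frac{\mathcal E_m(\psi)}m:\ m\ge1,\ \psi\in C_c^\infty(\Sigma_m),\ \int\psi^2=1\Big\},$$
where $\Sigma_m=\{u\in(0,\infty)^m:\sum_ju_j<m\}$.

A *profile* is a probability density on a bounded interval $[0,\tau]$ of the form
$$f(x)=\mathcal Kg(x):=\int_x^\tau\frac{(t-x)^{k-1}}{(k-1)!}\,g(t)\,dt,$$
where $g$ is a strictly positive step function. Taking the infimum over all $\tau$ and all profiles, put
$$\gamma_k=\inf\int_0^\tau\Big(f^2+\iota_k\frac{f^2}{g^2}\Big).$$

**Theorem 2.** *For every fixed integer $k\ge2$, as $n\to\infty$,*
$$\inf_T\sup_{p\in\mathcal P^k}\mathbb E_p\|T-p\|^2=\frac1n\Big(1-\frac{\gamma_k+o(1)}{n^{1/(2k+2)}}\Big).$$

We have no closed form for $\gamma_k$. By Theorem 1 it lies between two positive absolute constants.

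### 3.3 The completely monotone case

**Theorem 3.** *As $n\to\infty$,*
$$\inf_T\sup_{p\in\mathcal P^\infty}\mathbb E_p\|T-p\|^2=\frac1n\Big(1-(\pi+o(1))\frac{\log\log n}{\log n}\Big).$$

The proof locates a threshold at the cell $(\log n)/(2\pi)$. Before it, the cell probabilities can be varied essentially independently at the scale of the noise. After it, a fixed fraction of their variance can be removed with negligible bias.

## 4 Two explicit estimators

The estimator that attains $\gamma_k$ is obtained from a minimax theorem and is not explicit. The estimators for Theorems 1 and 3 are.

### 4.1 Shrinking the tail towards polynomials

Fix an integer $N\ge1$ and $0<a\le1/2$. Cut $\{N,N+1,\dots\}$ into blocks $I$ of $2k$ consecutive cells. Let $\Pi$ be the orthogonal projection of $\mathbb R^{2k}$ on the complement of the polynomials of degree less than $k$. Let $\phi$ be the projection on the centred ball of radius $2k$. Set $T=\tilde p$ before $N$, and on each block
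$$T_I=\tilde p_I-\frac a{\sqrt n}\,\phi\big(\sqrt n\,\Pi\tilde p_I\big).\tag{5}$$
This is a limited translation rule in the spirit of Efron and Morris [7].

**Property 1.** *Let $S=\sqrt n\,(8k/N)^k$. For every $p\in\mathcal P^k$, the estimator (5) satisfies*
$$\Gamma_n(T,p)\ge\|p\|^2+a\Big(\tfrac12p[N+2k,\infty)-2\|p\|^2-\frac1n-\frac SN\Big)-4ka^2S.$$

### 4.2 Projecting on geometric sequences

Fix $\nu>0$ and an integer $m\ge1$, and let
$$h=\frac\pi{4\nu},\qquad x_r=(r+\tfrac12)h,\qquad t_r=\tanh^2x_r .$$
Nodes of this type are classical in sinc and rational approximation, see [18]. Let $P$ be the orthogonal projection on the span of $G_{t_0},\dots,G_{t_{m-1}}$. The estimator is $P\tilde p$. Its risk is described by the Blaschke product
$$B(z)=\prod_{r=0}^{m-1}\frac{z-t_r}{1-t_rz}=\sum_{l\ge0}B_lz^l.$$

**Property 2.**

1. *$\|\delta_i-P\delta_i\|^2=\sum_{l\le i}B_l^2$ and $\|G_t-PG_t\|=|B(t)|\,\|G_t\|$.*
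2. *$|B(\tanh^2x)|=\prod_{r=-m}^{m-1}|\tanh(x-x_r)|$.*
3. *$P\delta_i(j)=\sum_{r=0}^{m-1}c_{ir}t_r^j$ with $|c_{ir}|\le e^{\pi\nu}$.*
4. *For every probability $p$,*
$$\Gamma_n(P\tilde p,p)=\|p\|^2+\sum_ip(i)\|\delta_i-P\delta_i\|^2-(n+1)\|p-Pp\|^2.$$

## 5 The gain of the least-squares estimators

**Theorem 4.** *Fix an integer $k\ge2$ and let $\ell=(n/\log n)^{1/(2k+1)}$. There are $c_k,C_k>0$ such that the following hold for large $n$.*

1. *If $T=\tilde p$ whenever $\tilde p\in\mathcal P^k$, then $\inf_{p\in\mathcal P^k}\Gamma_n(T,p)\le C_k/\ell$.*
2. *If $T$ is $\hat p$ or $\hat p^*$, then $\inf_{p\in\mathcal P^k}\Gamma_n(T,p)\ge c_k/\ell$.*

The first part covers the maximum likelihood estimator. Taking $f=\tilde p$ shows that it also covers every estimator satisfying (1). Thus $\hat p$ and $\hat p^*$ have the best order compatible with (1), but they obtain a vanishing fraction of the minimax gain.

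## 6 Proofs

For a finite block of cells $I$, write $Z_I=\sqrt n(\tilde p_I-p_I)$, and let $p(I)$ be the mass of $I$. The vector $Z_I$ is a normalized sum of independent centred vectors $\xi$ with $|\xi|^2\le2$ and $\mathbb E|\xi|^2\le p(I)$. Hence
$$\mathbb E|Z_I|^4\le3p(I)^2+2p(I)/n.\tag{6}$$

We use three lemmas, proved in Section 6.6. The first is a form of the van Trees inequality [10].

**Lemma 1.**

1. *Let $q$ be a random nonnegative summable sequence. Assume that $q(i)$ is deterministic for $i\ge N$, and that $(q(i))_{i<N}$ has density $\psi^2$ with $\psi\in C_c^\infty((0,\infty)^N)$. Put $p=q/\|q\|_1$ and $\zeta_i=2\partial_i\psi/\psi$. For every $T$,*
$$\mathbb E\,\Gamma_n(T,p)\le\mathbb E\Big(\|p\|^2+p[N,\infty)+\frac1n\sum_{i<N}q(i)^2\zeta_i^2\Big).$$
2. *Let $q$ be a fixed probability with $q(i)\ge2\rho>0$ for $i<N$. Let $\mathcal B$ be the set of normalizations of the sequences $q^\theta=q+\sum_{i<N}\theta_i\delta_i$, $|\theta_i|\le\rho$. For every $T$, with $C$ absolute,*
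$$\inf_{p\in\mathcal B}\Gamma_n(T,p)\le\sup_{p\in\mathcal B}\big(\|p\|^2+p[N,\infty)\big)+\frac{C\|q\|^2}{n\rho^2}.$$

**Lemma 2.** *Let $p\in\mathcal P^k$, let $x\ge k$ be an integer and let $0<\kappa\le k$. Then $\|p\|^2\ge\kappa/(192x)$ or $p[x,\infty)\ge e^{-\kappa/2}/2$.*

For a vector field $V:\mathbb R^m\to\mathbb R^{m+k}$, put
$$\mathcal AV=2\sum_{i,j}(D_m)_{ji}\,\partial_jV_i-|V|^2.$$

**Lemma 3.** *Let $K>1$ and $\eta>0$. There are $m$ and a smooth compactly supported $V$ such that, with $M=m+k$,*
$$\mathcal AV(u)\ge\frac{(1-1/K)\,\iota_kM}{(\eta+M^{-1}\sum_ju_j)^2}-\frac1K\qquad\text{for all }u\in[0,\infty)^m.$$

### 6.1 Proof of Theorem 3: the completely monotone case

Fix $0<\varepsilon<1/10$. Constants may depend on $\varepsilon$, and $n$ is large. With the notation of Section 4.2, put
$$\sigma=\sum_{r=0}^{m-1}\frac{1-t_r}{1+t_r}=\sum_{r=0}^{m-1}\operatorname{sech}(2x_r)=\frac1h\int_0^{mh}\operatorname{sech}(2x)\,dx+O(1).$$
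We use $\int_0^\infty\operatorname{sech}(2x)\,dx=\pi/4$ and $\int_0^\infty\log\tanh x\,dx=-\pi^2/8$.

**Upper bound on the gain.** Take $\nu=(1-\varepsilon)(\log n)/(2\pi)$ and $m=\lceil X/h\rceil$. Choose the constant $X$ so large that $\sigma\ge(1-\varepsilon)\nu$. All the nodes are then at most a constant $t_*<1$. Let $N=\lfloor(1-3\varepsilon)\nu\rfloor$.

On the circle $|z|=1-\varepsilon$, the factor of $B$ with zero $t$ has modulus at most
$$\frac{1-\varepsilon+t}{1+(1-\varepsilon)t}\le1-\varepsilon\,\frac{1-t}{1+t}.$$
By Property 2 and Parseval's identity, for $i<N$,
$$\|\delta_i-P\delta_i\|^2\le(1-\varepsilon)^{-2N}e^{-2\varepsilon\sigma}\le e^{-2\varepsilon^2\nu}.\tag{7}$$

Consider the set $\mathcal B$ of Lemma 1 with
$$\rho=\frac N{\sqrt n},\qquad q=\Big(1-\frac1N\Big)G_\alpha+\frac1{Nm}\sum_{r=0}^{m-1}G_{t_r},\qquad\alpha=N^{-1/N}.$$
We have $q(i)\ge cN^{-2}\geq 2\rho$ for $i<N$, and $q[N,\infty)\le2/N$. Moreover $\|q\|\le\|G_\alpha\|+1/N$, and $\|G_\alpha\|^2=(1-\alpha)/(1+\alpha)\sim(\log N)/(2N)$. Since $N\rho$ is smaller than any power of $1/N$, the lemma gives, uniformly in $T$,
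$$\inf_{p\in\mathcal B}\Gamma_n(T,p)\le(1+o(1))\frac{\log N}{2N}.\tag{8}$$

The elements of $\mathcal B$ need not be completely monotone. We therefore compare $q^\theta$ with
$$q+\sum_{i<N}\theta_iP\delta_i=:q^\theta+e.$$
In this sequence the coefficient of $t_r^j$ is at least $(1-t_*)/(Nm)-N\rho\,n^{(1-\varepsilon)/2}>0$. Its normalization $p'$ thus belongs to $\mathcal P^\infty$.

We claim that $\sum_je(j)^2/q(j)\le n^{-1-c}$ for some $c>0$. Let $A\geq 1$ be a constant.

- For $j>AN$ we have $|e(j)|\le N^2m\,t_*^j$ and $q(j)\ge cN^{-1}t_*^j$. These terms add up to at most $n^{-2}$ if $A$ is large.
- For $j\le AN$ we have $q(j)\ge cN^{-A-1}$. By (7), these terms add up to at most $CN^{A+5}n^{-1}e^{-2\varepsilon^2\nu}$.

The claim follows. Since $q^\theta\ge q/2$, the normalization $p$ of $q^\theta$ satisfies $\|\sqrt p-\sqrt{p'}\|^2\le Cn^{-1-c}$. Hence $\|p-p'\|\le Cn^{-(1+c)/2}$, and the laws of the sample under $p$ and $p'$ differ by at most $Cn^{-c/2}$ in total variation.

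All the $p$ and $p'$ lie in an $\ell_2$ ball of radius $CN^2/\sqrt n$ around $q$. Projecting $T$ on this ball can only increase its gain at these points. After this projection,
$$|\Gamma_n(T,p)-\Gamma_n(T,p')|\le CN^4n^{-c/2}.$$
So the right side of (8) also bounds $\Gamma_n^\infty$.

**Lower bound on the gain.** Take $\nu=(1+\varepsilon)(\log n)/(2\pi)$ and $m=2m'$ with $m'=\lceil(\log n)/h\rceil$. Then $\sigma\sim\nu$.

Let $t=\tanh^2x$ with $x\geq 0$. If $x\le m'h$, there are at least $m'$ of the points $x_{-m},\dots,x_{m-1}$ on each side of $x$, and the $l$-th one is within $lh$ of $x$. Thus
$$|B(t)|\le\prod_{l=1}^{m'}\tanh^2(lh)=e^{-(1+o(1))\pi\nu}.$$
If $x>m'h$, then $\|G_t\|^2=\operatorname{sech}(2x)\le2n^{-2}$. Taking mixtures gives
$$\sup_{p\in\mathcal P^\infty}\|p-Pp\|^2\le n^{-1-\varepsilon+o(1)}.\tag{9}$$

Next, we have the identity
$$\Big|\frac{1-tz}{z-t}\Big|^2=1+\frac{(1-|z|^2)(1-t^2)}{|z-t|^2}.$$
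If $|z|<1$ and $|z+1|\le\varepsilon$, then $|z-t|\ge(1-\varepsilon)(1+t)$, and therefore
$$-\log|B(z)|^2\le(1-|z|^2)(1-\varepsilon)^{-2}\sigma.$$
Fix $s>0$. On the circle $|z|^2=e^{-s/\nu}$, we obtain $|B|^2\ge e^{-s(1+3\varepsilon)}$ on an arc of angle $\varepsilon$. With $N=\lceil(1+4\varepsilon)\nu\rceil$, Parseval's identity and $\sum B_l^2=1$ give
$$\sum_{l\le N}B_l^2\ge\frac\varepsilon{2\pi}e^{-s(1+3\varepsilon)}-e^{-s(1+4\varepsilon)}.$$
For a large fixed $s$, the right side is a constant $c>0$. By Property 2 and (9), uniformly on $\mathcal P^\infty$,
$$\Gamma_n(P\tilde p,p)\ge\|p\|^2+c\,p[N,\infty)-n^{-\varepsilon/2}.$$

If $p[N,\infty)\ge(\log N)^2/N$, this exceeds $(\log N)/N$. Otherwise, write $p=\int G_t\,d\mu(t)$ and let $\alpha=N^{-(1-\varepsilon)/N}$. Since $p[N,\infty)=\int t^Nd\mu$, we have $\mu((\alpha,1))\le N^{-\varepsilon}(\log N)^2$. The scalar product
$$\langle G_s,G_t\rangle=\Big(\frac1{1-s}+\frac1{1-t}-1\Big)^{-1}$$
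decreases in both variables. So
$$\|p\|^2\ge(1-o(1))\|G_\alpha\|^2=(1-\varepsilon-o(1))\frac{\log N}{2N}.$$
Letting $\varepsilon\to0$ in the two bounds proves the theorem. $\square$

### 6.2 Proof of Theorem 1: the order for every $k$

All constants here are absolute. Note that $(\log n)/3\le d\le n^{1/6}\log n$.

**Upper bound on the gain.** If $L\le8e^2$, then $k\ge c\log n$ and $\kappa/d\asymp\log\log n/\log n$. The bound follows from $\Gamma_n^k\le\Gamma_n^\infty$ and Theorem 3.

Otherwise $k<\log n$ and $d=kL$. Let $N=\lfloor d/(4e^2)\rfloor\ge2k$ and $Q=Q_{N-1}^{k+1}$. For $j<N$,
$$DQ(j)=\binom{N+k}{k+1}^{-1}\ge\Big(\frac{k+1}{2eN}\Big)^{k+1}\ge\frac{(2e)^{k+1}}{\sqrt n}.$$
If $k\le\log N$, take $q=Q$. If $k>\log N$, take $q=(1-1/N)G_\alpha+Q/N$ with $\alpha=N^{-1/N}$.

In both cases $q(j)\ge Dq(j)\ge2^{k+1}/\sqrt n$ for $j<N$. With $\rho=n^{-1/2}$, the set $\mathcal B$ of Lemma 1 is therefore contained in $\mathcal P^k$. Its elements are at most $3q$. Finally, $\|q\|^2\le q(0)\le C\min(k,\log N)/N$ and $q[N,\infty)\le1/N$. Lemma 1 gives $\Gamma_n^k\le C\kappa/d$.

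**Lower bound on the gain.** By monotonicity in $k$ we may assume $k\le\log n$, so that $d=kL$. Let $A\ge8e^2$. Use (5) with $N=\lceil Ad\rceil$ and $a=e^\kappa/(4d)\le1/4$. Then $S\le(8/A)^kL$ and $x:=N+2k\le2Ad$. Property 1 gives
$$\Gamma_n(T,p)\ge\frac12\|p\|^2+\frac a2\,p[x,\infty)-\frac2d\Big(\frac{8e^2}A\Big)^k-\frac1n .$$
By Lemma 2, the first two terms add up to at least $\kappa/(768Ad)$. Since $k\ge2$, the last two are at most half of this when $A$ is a large absolute constant and $n$ is large. $\square$

### 6.3 Proof of Theorem 2: the constant for fixed $k$

Recall that $L^{k+1}=\sqrt n$.

**Upper bound on the gain.** Fix a profile $f=\mathcal Kg$ on $[0,\tau]$, and fix $m,\psi_0$ as in the definition of $\iota_k$. Translate $\psi_0$ in the direction $(1,\dots,1)$ until the sum of the coordinates has mean $m$ under $\psi_0^2$. Its support stays in $(0,\infty)^m$, and $\mathcal E_m(\psi_0)$ is unchanged.

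Let $U_0,U_1,\dots$ be independent with density $\psi_0^2$. Let $N=m\lfloor\tau L/m\rfloor$ and $g_b=g(bm/L)$. Define a $k$-monotone sequence $q$, zero from $N$ on, by
$$Dq(bm+j)=g_b\,U_b(j),\qquad0\le j<m,\quad0\le b<N/m.$$
The map $q\mapsto Dq$ is triangular with unit diagonal, so the first part of Lemma 1 applies.

By the expansion in (2), $L^{-k}q(i)$ is bounded, has mean $f(i/L)+O(1/L)$, and has variance $O(1/L)$, uniformly in $i<N$. Also $L^{-k-1}\|q\|_1$ is bounded away from zero and tends to $1$ in probability. Hence $L\,\mathbb E\|p\|^2\to\int f^2$.

The vectors $W_b=2D_m^\top\nabla\psi_0(U_b)/\psi_0(U_b)$ are independent, identically distributed and centred, with $\mathbb E|W_b|^2=\mathcal E_m(\psi_0)$. The chain rule gives
$$\zeta_i=\sum_{b:\ 0\le i-bm<m+k}g_b^{-1}W_b(i-bm).$$
This sum has a bounded number of terms, so the $\zeta_i^2$ are uniformly integrable. It follows that
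$$L^{-2k-1}\sum_{i<N}\mathbb E\,q(i)^2\zeta_i^2=\frac1L\sum_{i<N}f(i/L)^2\,\mathbb E\zeta_i^2+o(1)\longrightarrow\frac{\mathcal E_m(\psi_0)}m\int_0^\tau\frac{f^2}{g^2}.$$
Applying Lemma 1 and taking infima gives $\limsup L\Gamma_n^k\le\gamma_k$.

**An estimator.** Fix a large $K$, and let $\delta=K^{-3k-1}$ and $\eta=\delta^2$. Take $m,M,V$ from Lemma 3. Below, $n$ is large in terms of $K$. The $O(\cdot)$ terms may depend on $K$ but are uniform in $p$, and $C$ depends only on $k$. Put
$$N_0=M\lceil L/(KM)\rceil,\qquad N_1=M\lfloor K^3L/M\rfloor,\qquad I_b=\{bM,\dots,bM+M-1\}.$$
Before $N_0$ we keep $\tilde p$. From $N_1$ on we use (5) with $a=K/L$. On each block $I_b\subset[N_0,N_1)$ we use the Stein-type correction
$$T_{I_b}=\tilde p_{I_b}-\frac{\tilde p(bM)}{\sqrt n}\,V\big(\sqrt nD_m\tilde p_{I_b}\big).$$

Let $p\in\mathcal P^k$, $u=\sqrt nD_mp_{I_b}$ and $Z=Z_{I_b}$. This correction increases the gain by
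$$2\,\mathbb E\big[\tilde p(bM)\langle Z,V(u+D_mZ)\rangle\big]-\mathbb E\big[\tilde p(bM)^2|V(u+D_mZ)|^2\big].\tag{10}$$
On these blocks $p(i)=O(1/L)$, so (6) gives $\mathbb E|Z|^r=O(L^{-r/2})$ for $r\le4$. Replacing $\tilde p(bM)$ by $p(bM)$ in (10) therefore costs $O(L^{-k-2})$.

The covariance of $Z$ is $p(bM)\,\mathrm{Id}+O(\omega_b+L^{-2})$, where $\omega_b=p(bM)-p(bM+M)$. By Taylor's formula, (10) equals
$$p(bM)^2\mathcal AV(u)+O(L^{-5/2}+\omega_b/L).$$
There are $O(L)$ blocks and $\sum_b\omega_b=O(1/L)$. The errors thus add up to $O(L^{-3/2})$.

Define $\bar u_b=M^{-1}\sqrt n\sum_{j\in I_b}Dp(j)$, which is at least $M^{-1}\sum_ju_j$, and
$$J(p)=L\|p\|^2+\iota_kLM\sum_{I_b\subset[N_0,N_1)}\frac{p(bM)^2}{(\eta+\bar u_b)^2}.$$
The corrections act on disjoint sets of cells, so their effects on the gain add up. By Lemma 3 and Property 1, where now $S\le CLK^{-3k}$,
$$L\,\Gamma_n(T,p)\ge(1-2/K)J(p)+\frac K2\,p[N_1,\infty)-\frac CK.\tag{11}$$

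**From sequences to profiles.** Write $\varepsilon_K$ for quantities that depend only on $k$ and $K$ and tend to $0$ as $K\to\infty$. By (11), it suffices to show that $J(p)\ge\gamma_k-\varepsilon_K$ whenever
$$J(p)\le\gamma_k\qquad\text{and}\qquad p[N_1,\infty)\le2\gamma_k/K.$$

Let $N$ be the first multiple of $M$ in $[N_0,N_1]$ with $Lp(N)<\delta$, or $N=N_1$ if there is none. Then
$$p[0,N_0)\le\sqrt{N_0}\,\|p\|\le CK^{-1/2},\qquad p[N,\infty)\le\delta K^3+2\gamma_k/K\le C/K.$$
In particular $N>N_0$.

In the expansion (2), delete the terms with $j<N_0$. For $j\ge N$, replace $\bar Q_j^k$ by the multiple of $\bar Q_{N-1}^k$ that has the same value at $0$. Call the result $q$. Since $\bar Q_j^k(i)/\bar Q_j^k(0)$ is nondecreasing in $j$, we have $q\le p$. Moreover $Dq\ge Dp$ on $[N_0,N)$, and $Dq=0$ elsewhere.

By (4), the term of index $j\ge N$ loses a fraction
$$\frac{j-N+1}{j+k}\le Q_j^k[N,\infty)^{1/k}$$
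of its mass. Jensen's inequality yields
$$\|q\|_1\ge1-p[0,N_0)-p[N,\infty)^{1/k}\ge1-\varepsilon_K.$$

Put $h=M/L$, $\tau_0=N_0/L\le2/K$ and $\tau=N/L\le K^3$. Let $g_0$ equal $M^{-1}\sqrt n\sum_{j\in I_b}Dq(j)$ on $[bh,bh+h)$, and let $f_0=\mathcal Kg_0$. We have $\int g_0=L^k\sum_jDq(j)\le L^k/m^k_{N_0}=O(1)$. For $j<N$ and $|t-j/L|\le h$,
$$L^{1-k}\bar Q_j^k(bM)=\frac{(t-bh)_+^{k-1}}{(k-1)!}+O(1/L),\qquad L^{-k}m_j^k=\frac{t^k}{k!}+O(1/L).$$
Therefore
$$f_0(bh)=Lq(bM)+O(1/L),\qquad\int f_0=\|q\|_1+O(1/L).$$
As $f_0$ and $Lq$ are nonincreasing and $O(1)$, we also get $\int f_0^2\le L\|p\|^2+O(1/L)$.

Finally let $g=g_0+\eta+K\mathbb 1_{[0,\tau_0)}$ on $[0,\tau]$, and let $f=\mathcal Kg$. The term $\eta$ adds at most $\eta K^{3k}=\delta/K$ to $f_0$. The last term adds at most $C/K$, and only on $[0,\tau_0)$. Hence
$$\Big|\int f-1\Big|\le\varepsilon_K,\qquad\int f^2\le L\|p\|^2+\varepsilon_K,\qquad\int_0^{\tau_0}\frac{f^2}{g^2}\le\frac C{K^2}.$$
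On each $[bh,bh+h)\subset[\tau_0,\tau)$ we have $Lp(bM)\ge\delta$. So on this interval
$$f\le(1+2/K)Lp(bM)\qquad\text{and}\qquad g\ge\eta+\bar u_b.$$
Adding these bounds gives $\int(f^2+\iota_kf^2/g^2)\le J(p)+\varepsilon_K$. Dividing $f$ and $g$ by $\int f$ produces a profile, so $\gamma_k\le J(p)+\varepsilon_K$. Letting $K\to\infty$ ends the proof. $\square$

### 6.4 Proof of Theorem 4: the least-squares estimators

Constants depend only on $k$.

**First part.** Take $p=Q_s^{k+1}$. Then $\|p\|^2\le p(0)\le(k+1)/s$, and $Dp(j)\ge(s+1)^{-k-1}$ for $j\le s$. Each $D\tilde p(j)$ is a mean of $n$ independent bounded variables with variance at most $C/s$, and it vanishes for $j>s$. By Bernstein's inequality,
$$\mathbb P(\tilde p\notin\mathcal P^k)\le(s+1)\exp(-cn/s^{2k+1}).$$
This is at most $n^{-2}$ for $s=\lfloor c'\ell\rfloor$ with $c'$ small. Since $\|\tilde p-p\|^2\le2$, we obtain $\Gamma_n(T,p)\le\|p\|^2+2/n\le C/\ell$.

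**Second part.** The estimator $T$ is a projection on a convex set containing $p$, so $\|T-p\|^2\le\|\tilde p-p\|^2-\|\tilde p-T\|^2$. Also $DT\ge0$, and $D$ has norm at most $2^k$. Put $u_j=\sqrt nDp(j)$ and $Y_j=\sqrt nD\tilde p(j)-u_j$. Then
$$\Gamma_n(T,p)\ge\|p\|^2+4^{-k}\sum_j\mathbb E(u_j+Y_j)_-^2.\tag{12}$$
For $j\ge1$, (3) gives $\sigma_j^2:=\operatorname{Var}Y_j\ge p(j)-p(j)^2\ge p(j)/2$. By the Berry–Esseen theorem, the distribution function of $Y_j/\sigma_j$ is within $C/\sqrt{np(j)}$ of the standard normal one, $\Phi$.

Let $N=\lceil A\ell\rceil$, where $A$ is a large constant, and let $N'=\lceil\sqrt n\rceil$. One of the following three cases occurs.

*Case 1: $p[0,N)\ge1/4$.* Then $\|p\|^2\ge1/(16N)$.

*Case 2: $p[N'+1,\infty)\ge1/4$.* We claim that $\mathbb E(Y_j)_-^2\ge c\,p(j+1)$ for $j\ge1$. If $np(j)$ exceeds a large constant, this follows from the normal approximation. Otherwise, with probability at least $cnp(j+1)$, exactly one observation falls in $\{j,\dots,j+k\}$ and it equals $j+1$. On that event $Y_j\le-k/\sqrt n$, which proves the claim.

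Now $(u_j+Y_j)_-^2\ge\frac12(Y_j)_-^2-u_j^2$, and $\sum_{j\ge N'}u_j\to0$ uniformly by (3). So (12) is bounded below by a positive constant.

*Case 3: $p[N,N'+1)\ge1/2$.* Let $z=\sqrt{(\log n)/(8k)}$. Among these cells, those with $p(j)<1/(8N')$ have mass at most $1/8$. By (3), those with $u_j>z\sqrt{p(j)}$ have mass at most
$$\frac1z\sum_{j\ge N}u_j\sqrt{p(j)}\le\frac{k^k\sqrt n}{zN^{k+1/2}}\le\frac18$$
if $A$ is large. The remaining cells have mass at least $1/4$, and each satisfies
$$\mathbb P(u_j+Y_j\le-\sigma_j)\ge\Phi(-\sqrt2z-1)-Cn^{-1/4}=n^{-1/(8k)+o(1)}.$$
So (12) is at least $n^{-1/(8k)+o(1)}$, which exceeds $1/\ell$. $\square$

### 6.5 Proofs of the properties

**Proof of Property 1.** For a block $I$, put $u=\sqrt n\,\Pi p_I$, $Y=\Pi Z_I$ and $H=\phi(u+Y)-\phi(u)$. Since $\phi$ is a projection on a convex set, $\langle Y,H\rangle\ge|H|^2$. Also $|\phi(u)|^2\le2k|u|$. The correction on $I$ therefore increases the gain by
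$$2a\,\mathbb E\langle Y,H\rangle-a^2\,\mathbb E|H+\phi(u)|^2\ge a\,\mathbb E|H|^2-4ka^2|u|.$$

If $|u|\le k$, then $|H|^2\ge\min(|Y|^2,k^2)\ge|Y|^2-|Y|^4/(4k^2)$. As $\Pi$ has trace $k$, we have $\mathbb E|Y|^2\ge k\min_Ip-|p_I|^2$. Using (6) and $p(I)^2\le2k|p_I|^2$, we get
$$\mathbb E|H|^2\ge k\min_Ip-2|p_I|^2-p(I)/n-|u|/N.$$
This also holds if $|u|>k$, because the right side is then negative by (3).

The term $k\min_Ip$ is at least half the mass of the next block. It remains to check that $\sum_I|u|\le S$. In (2), a term with $j\notin I$ is zero or a polynomial of degree less than $k$ on $I$, so $\Pi$ annihilates it. For $j\in I$, the restriction of $\bar Q_j^k$ to $I$ has norm at most $\binom{3k-1}k\le8^k$. The bound follows from (3). $\square$

**Proof of Property 2.** Identify a sequence with its generating function $F$ in the Hardy space $H^2$. Its scalar product with $(t^j)_j$ is $F(t)$. The kernel of $P$ is thus $BH^2$, which has the orthonormal basis $(z^lB)_{l\ge0}$. This gives item 1.

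Item 2 follows from
$$\frac{\tanh^2x-\tanh^2y}{1-\tanh^2x\tanh^2y}=\tanh(x-y)\tanh(x+y).$$

Let $B^{(r)}$ be $B$ without its $r$-th factor. Then $|c_{ir}B^{(r)}(t_r)|=|\langle P\delta_i,B^{(r)}\rangle|\le1$. By the same identity,
$$|B^{(r)}(t_r)|\ge\prod_{l\ge1}\tanh^2(lh)\ge\exp\Big(\frac2h\int_0^\infty\log\tanh x\,dx\Big)=e^{-\pi\nu}.$$
This is item 3. Item 4 follows from the bias-variance decomposition
$$n\,\mathbb E\|P\tilde p-p\|^2=n\|p-Pp\|^2+\sum_ip(i)\|P\delta_i\|^2-\|Pp\|^2.\qquad\square$$

### 6.6 Proofs of the lemmas

**Proof of Lemma 1.** We may assume $0\le T(i)\le1$. Let $\Lambda$ be the likelihood. For $i<N$, put $\xi_i=1+q(i)\zeta_i$ and $R_i=\tilde p(i)-p(i)+\xi_i/n$. Differentiating in $q(i)$ gives
$$\partial_i\big(q(i)\psi^2\Lambda\big)=nR_i\,\psi^2\Lambda,\qquad q(i)\,\partial_ip(i)=p(i)(1-p(i)).$$
Let $v_i=\mathbb E\,p(i)(1-p(i))$. Integration by parts gives $\mathbb E(T(i)-p(i))R_i=v_i/n$ and $\mathbb E\,q(i)\zeta_i=-1$. Hence
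$$\mathbb ER_i^2=\frac{v_i}n+\frac{\mathbb E\,q(i)^2\zeta_i^2-1}{n^2}.$$
Summing the inequality $(T(i)-p(i))^2\ge2(T(i)-p(i))R_i-R_i^2$ over $i<N$ proves the first part. For the second, take for $\psi$ a product of copies of a fixed smooth bump, rescaled to the intervals $(q(i)-\rho,q(i)+\rho)$. $\square$

**Proof of Lemma 2.** Let $y=4xk/\kappa\ge4x$, and let $w$ be the total weight in (2) of the $Q_j^k$ with $j+k\le y$. By Markov's inequality, each of them gives mass at least $1/2$ to $[0,2y/k]$. This interval contains at most $3y/k$ integers, so
$$\|p\|^2\ge\frac{w^2k}{12y}=\frac{w^2\kappa}{48x}.$$
If $w\ge1/2$, the first alternative holds. Otherwise, note that $j+k>y$ implies $j\ge3y/4$. For these $j$, (4) gives $Q_j^k[x,\infty)\ge(1-\kappa/(3k))^k\ge e^{-\kappa/2}$, and the second alternative holds. $\square$

**Proof of Lemma 3.** If $\iota_k=0$, take $V=0$. Otherwise, write $s=\sum_ju_j$ and
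$$W(u)=\frac{(1-1/K)\,\iota_kM^3}{(M\eta+s)^2}.$$

*Step 1: a Hardy inequality.* We use IMS localization [4]. By scaling, a test function $\psi$ supported in $\{u>0,\ s<t\}$ satisfies $\mathcal E_m(\psi)\ge\iota_km^3t^{-2}\int\psi^2$.

Choose $\beta>0$ with $e^{-2\beta}>1-1/K$, and $\chi\in C_c^\infty((0,\beta))$ with $\int\chi^2=1$. For $\psi\in C_c^\infty((0,\infty)^m)$, let $\psi_r=\chi(\log s-r)\psi$. On its support $e^r<s<e^{r+\beta}$, so
$$\mathcal E_m(\psi_r)\ge\iota_km^3e^{-2\beta}\int\psi_r^2/s^2.$$
Since $\int\chi\chi'=0$, we also have
$$\int_{\mathbb R}\mathcal E_m(\psi_r)\,dr=\mathcal E_m(\psi)+4\,|D_m^\top\mathbf 1|^2\int\chi'^2\int\frac{\psi^2}{s^2}.$$
Here $|D_m^\top\mathbf 1|^2\le4^km$. For $m$ large, and all such $\psi$, it follows that
$$\mathcal E_m(\psi)\ge\int W\psi^2.\tag{13}$$

*Step 2: duality.* We use the variational form of Fisher information, as in Huber [12]. We claim that every subprobability $\mu$ on $[0,\infty)^m$ satisfies
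$$\sup_V\int\mathcal AV\,d\mu\ge\int W\,d\mu,\tag{14}$$
where $V$ ranges over the smooth compactly supported fields.

Let $\omega$ be a smooth probability density with compact support in $(0,\theta)^m$, and let $w=\mu*\omega$. The operator $\mathcal A$ is concave and commutes with translations. Averaging translates of $V$ against $\omega$ therefore shows that the left side of (14) is at least
$$\sup_V\int(\mathcal AV)\,w=\sup_V\int\big(-2\langle V,D_m^\top\nabla w\rangle-|V|^2w\big)\ge\int_{w>0}\frac{|D_m^\top\nabla w|^2}w.$$
For the last inequality, multiply $-D_m^\top\nabla w/w$ by smooth cutoffs that increase to $1$ on $\{w>0\}$.

Now apply (13) to $\psi=\varphi(\sqrt w)$, where $\varphi$ is smooth, 1-Lipschitz and zero near $0$. This $\psi$ has compact support in the open orthant, because $w$ vanishes near the boundary and tends to $0$ at infinity. As $\varphi$ tends to the identity, Fatou's lemma shows that the last displayed integral is at least $\int Ww$. Letting $\theta\to0$ proves (14).

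The subprobabilities form a convex, vaguely compact set. Since $\mathcal AV-W$ is continuous and vanishes at infinity, $\int(\mathcal AV-W)\,d\mu$ is affine and continuous in $\mu$. It is concave in $V$. Under these conditions Fan's minimax theorem [8] allows the supremum and the minimum to be exchanged, and (14) gives
$$\sup_V\min_\mu\int(\mathcal AV-W)\,d\mu\ge0.$$
Choose $V$ for which the minimum is at least $-1/K$, and take Dirac masses for $\mu$. $\square$
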